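# Instance-Optimal Reduced-Rank Regression by Generalized Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank-constrained least squares is solved by truncating a singular value decomposition, and the rank is often chosen by generalized degrees of freedom. We show that this criterion can be minimized over all ordered sequences of singular values at almost no statistical cost. The minimizer is one isotonic regression and has no tuning parameter. Let $q$ and $m$ be the smaller and the larger of the design rank and the number of responses. Under Gaussian errors, for every design and every coefficient matrix, the standardized prediction risk of the minimizer is within $O(q\log 2q)$ of that of an oracle who sees the true matrix before choosing the singular values. Consequently, the estimator is minimax to the same accuracy over every class defined by the singular values of the regression mean. No estimator attains a uniform remainder below $q$. We also prove that the rank selected by generalized degrees of freedom obeys an oracle inequality with leading constant one and remainder $O(\sqrt{qm}\log 2q)$.

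**Keywords:** Rank minimization, degrees of freedom, oracle inequality, isotonic regression

## 1. INTRODUCTION

Low-rank structure allows a regression with many responses to share information among them. How much is gained depends on how strongly each empirical singular direction is shrunk. This article asks how well that choice can be made from the data.

Consider the model

$$Z=A\Theta^0+e, \tag{1}$$

where $A\in\mathbb R^{n\times p}$ is a fixed nonzero design of rank $r(A)$, the matrix $\Theta^0\in\mathbb R^{p\times k}$ is unknown, and $e$ has independent $N(0,\tau^2)$ entries. Put $q=\min(r(A),k)$ and $m=\max(r(A),k)$. Xiang, Zhu, Shen and Ye [21] study

$$\hat\Theta^s\in\arg\min_{r(\Theta)\le s}\|A\Theta-Z\|_F^2. \tag{2}$$

Their goal is a procedure that reproduces an oracle and that no other method can beat. They propose to choose $s$ by generalized degrees of freedom (GDF), but their risk bounds concern the estimator that is handed the true rank.

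Other work on this goal follows two lines. The first gives finite-sample bounds for penalized or thresholded estimators [4, 23]. These determine the risk up to a constant factor. The Efron–Morris estimator has a sharp oracle inequality, but against linear shrinkers [13].

The second line finds the best nonlinear shrinkage in a limit where $q/m$ converges. Either the rank is held fixed [7, 16], or the signal is assumed to have a limiting spectrum [3, 15, 20].

For GDF itself, exact formulas are known [5, 9, 14, 17], and simulations find the selected rank to be nearly optimal [22]. We know of no proof of a sharp oracle inequality for it. The theory of ordered linear smoothers [1, 11] does not apply, because $\hat\Theta^s$ is discontinuous and its estimated degrees of freedom have infinite variance.

We obtain two results.

* **Optimality at every signal.** Minimizing GDF over all ordered singular values matches the best possible shrinkage up to $O(q\log 2q)$, on a scale where least squares has risk $qm$. Nothing is assumed about the rank, norm or spectrum of the signal, or about the aspect ratio. The remainder is optimal up to the logarithm.
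* **Rank selection.** The rank chosen by GDF matches the best rank up to $O(\sqrt{qm}\log 2q)$.

The estimator is the regression analogue of Stein's isotonized covariance estimator [18] and of Haff's order-constrained version of it [8]. Our contribution is the risk bound. Its main ingredient is deterministic: the GDF minimizer cannot jump at a place where the observed singular values are too crowded.

Section 2 derives the estimator, Section 3 states its optimality, and Section 4 treats tuning. Section 5 contains the proofs, and Section 6 concludes.

**Notation:** $C$ denotes an absolute constant, and $a\lesssim b$ means $a\le Cb$. Other symbols are listed in Table 1.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\nu$ | $m-q$ |
| $L(\Theta)$ | The loss $\tau^{-2}\Vert A(\Theta-\Theta^0)\Vert_F^2$ |
| $K$ | The cone $\{d\in\mathbb R^q:d_1\ge\dots\ge d_q\ge0\}$ |
| $\Pi_K$ | Euclidean projection onto $K$ |
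| $\omega_s$ | The vector with $s$ ones followed by $q-s$ zeros |
| $\mathrm i$ | The imaginary unit |

## 2. PROPOSED METHOD: CLOSED-FORM SOLUTION

Assume for now that $\tau$ is known. Let the columns of $U_A$ be an orthonormal basis of the range of $A$, and set

$$W=U_A^TZ/\tau,\qquad M=U_A^TA\Theta^0/\tau .$$

Then $W-M$ is a standard Gaussian matrix. Write $W=\sum_{i=1}^q\sigma_iu_iv_i^T$, where $\sigma_1>\dots>\sigma_q>0$ almost surely. For $d\in\mathbb R^q$ define

$$\Theta(d)=\tau A^+U_A\sum_i d_iu_iv_i^T .$$

The solution of (2) is $\hat\Theta^s=\Theta(\sigma_1,\dots,\sigma_s,0,\dots,0)$. Penalizing the nuclear norm of $A\Theta$ also gives an estimator of this form. With $\xi_i=u_i^TMv_i$,

$$L(\Theta(d))=L^*+\|d-\xi\|^2,\qquad L^*=\|M\|_F^2-\|\xi\|^2. \tag{3}$$

Thus $L^*$ is the loss of an **oracle** who picks $d$ after seeing both the data and $\Theta^0$.

The divergence of $W\mapsto\sum_i d_i(\sigma)u_iv_i^T$ is $\sum_i\partial d_i/\partial\sigma_i+\langle h,d\rangle$ [5, 17], where

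$$h_i=\frac{\nu}{\sigma_i}+\sum_{j\ne i}\frac{2\sigma_i}{\sigma_i^2-\sigma_j^2}. \tag{4}$$

GDF is the residual sum of squares plus twice this divergence. For a fixed vector $d$ it equals $\|\sigma-d\|^2+2\langle h,d\rangle$, up to a term free of $d$. Minimizing over $K$ gives

$$y=\sigma-h,\qquad \hat d=\Pi_K(y),\qquad \hat\Theta=\Theta(\hat d). \tag{5}$$

**Algorithm 1** Exact GDF minimizer

**Input:** $A,Z,\tau$. **Output:** $\hat\Theta$.

1. Form $W$ and compute its SVD.
2. Compute $y=\sigma-h$ from (4).
3. Fit a nonincreasing sequence to $y$ by pooling adjacent violators.
4. Replace negative entries by zero to obtain $\hat d$, and return $\Theta(\hat d)$.

Computing $\hat d$ takes $O(q^2)$ operations beyond the two SVDs already needed for (2).

## 3. STATISTICAL PROPERTIES

Our main result compares $\hat\Theta$ with the oracle.

**THEOREM 1 (ORACLE INEQUALITY).** *Under (1), for all dimensions, all $A$ and all $\Theta^0$,*

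$$\mathbb EL(\hat\Theta)-\mathbb EL^*=\mathbb E\|\hat d-\xi\|^2\le Cq\log(2q).$$

The comparison extends to estimators of arbitrary form. Let $\mathcal O(\Theta^0)$ consist of the matrices $\Theta$ for which $A\Theta$ and $A\Theta^0$ have the same singular values. Define

$$\mathcal M(\Theta^0)=\inf_{\tilde\Theta}\ \sup_{\Theta\in\mathcal O(\Theta^0)}\tau^{-2}\,\mathbb E_\Theta\|A(\tilde\Theta-\Theta)\|_F^2 ,$$

where the infimum is over all estimators. This is the best guarantee available to a statistician who is told every singular value of the signal.

**THEOREM 2 (OPTIMALITY AGAINST ANY METHOD).** *We have $\mathbb EL^*\le\mathcal M(\Theta^0)$, and hence*

$$\sup_{\Theta^0}\big\{\mathbb EL(\hat\Theta)-\mathcal M(\Theta^0)\big\}\le Cq\log(2q).$$

*Conversely, every estimator $\tilde\Theta$ satisfies*

$$\sup_{\Theta^0}\big\{\mathbb EL(\tilde\Theta)-\mathcal M(\Theta^0)\big\}\ge q .$$

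*Remark 1.* The single estimator $\hat\Theta$ is therefore within $Cq\log(2q)$ of minimax over every union of sets $\mathcal O(\Theta^0)$. Examples are rank classes and Schatten balls for $A\Theta$. For $1\le r\le q$, the matrices $M$ of rank at most $r$ contain a linear space of dimension $rm$, so their minimax risk is at least $rm$. The ratio to minimax is then at most $1+Cq\log(2q)/(rm)$.

*Remark 2.* The remainder is negligible whenever the oracle risk is much larger than $q\log(2q)$. This excludes bounded rank with $q$ comparable to $m$. In that regime, [7, 16] give more precise asymptotic results for their own estimators.

## 4. TUNING

We now return to the rank path (2). For the covariance penalty, which [21] approximates by data perturbation, we use the exact formula [9, 14]:

$$\hat s\in\arg\min_{0\le s\le q}\Big\{\sum_{i>s}\sigma_i^2+2\,\mathrm{df}(s)\Big\},\qquad \mathrm{df}(s)=s+\sum_{i\le s}\sigma_ih_i . \tag{6}$$

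**THEOREM 3 (RANK SELECTION).** *Under (1), for all dimensions, all $A$ and all $\Theta^0$,*

$$\mathbb EL(\hat\Theta^{\hat s})\le\min_{0\le s\le q}\mathbb EL(\hat\Theta^s)+C\sqrt{qm}\,\log(2q).$$

*Other paths.* Theorem 1 also tunes any other family. Let $\mathcal D\subset\mathbb R^q$ be a nonempty closed set, which may depend measurably on the data, and let $\tilde d$ be a point of $\mathcal D$ nearest to $\hat d$. Then $\|\tilde d-\xi\|\le\|d-\xi\|+2\|\hat d-\xi\|$ for all $d\in\mathcal D$. By (3),

$$\big(\mathbb EL(\Theta(\tilde d))\big)^{1/2}\le\Big(\mathbb E\inf_{d\in\mathcal D}L(\Theta(d))\Big)^{1/2}+C\sqrt{q\log(2q)} .$$

*Unknown variance.* If $n>r(A)$, replace $\tau^2$ by the residual mean square $\hat\tau^2$ of unconstrained least squares. The ratio $t=\hat\tau^2/\tau^2$ is independent of $W$, and $\mathbb E(t-1)^2=2/((n-r(A))k)$. The estimator becomes $\Theta(\Pi_K(\sigma-th))$. Since $\hat d=\Pi_K(\hat d+t(y-\hat d))$,

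$$\|\Pi_K(\sigma-th)-\hat d\|\le|t-1|\,\|\sigma-\hat d\|.$$

Theorem 1 and $\|\sigma-\xi\|\le\|W-M\|_F$ give $\mathbb E\|\sigma-\hat d\|^2\lesssim qm$. So Theorem 1 remains true with the extra term $C\,r(A)/(n-r(A))$.

## 5. PROOF OF THEOREMS

We begin with two lemmas. Transposing if necessary, take $W$ to be $q\times m$. Let $\Phi$ be the following multiset of linear forms in $a\in\mathbb R^q$: the forms $a_i-a_j$ and $a_i+a_j$ for $i<j$, and $\nu$ copies of each $a_i$. Put

$$V(\sigma)=\tfrac12\|\sigma\|^2-\sum_{\alpha\in\Phi}\log\alpha(\sigma),\qquad H(a)=\|a\|^2+\sum_{\alpha\in\Phi}\frac{\alpha(a)^2}{\alpha(\sigma)^2}.$$

Then $\nabla V=y$. Let $\bar\xi=\mathbb E[\xi\mid\sigma]$ and $\zeta=y-\bar\xi$.

**LEMMA 1.** *The density of $\sigma$ on $K$ is $f=e^{-V+\psi}$, where $\psi$ is smooth, convex and invariant under signed permutations. Moreover, $\bar\xi=\nabla\psi(\sigma)\in K$ and $\operatorname{Cov}(\xi\mid\sigma)=\nabla^2\psi(\sigma)$. For every Lipschitz field $g$ with $g_q=0$ on $\{\sigma_q=0\}$,*

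$$\mathbb E\langle\zeta,g(\sigma)\rangle=\mathbb E\operatorname{div}g(\sigma). \tag{7}$$

PROOF. In SVD coordinates, Lebesgue measure is proportional to $\prod_\alpha\alpha(\sigma)\,d\sigma$ times Haar measure on the two frames. The density of $W$ is proportional to $\exp(-\|\sigma\|^2/2+\langle\sigma,\xi\rangle)$. So, up to an additive constant, $\psi$ is the cumulant generating function of $\xi$ under Haar measure. This gives convexity, invariance and the conditional moments.

If $\sigma'$ is a signed permutation of $\sigma$, convexity gives $\langle\nabla\psi(\sigma),\sigma'-\sigma\rangle\le0$. Taking transpositions and sign changes shows that $\bar\xi\in K$.

Finally, $\zeta f=-\nabla f$, and $f$ is smooth up to the boundary with Gaussian decay. It vanishes on every face of $K$ except possibly $\{\sigma_q=0\}$. Integration by parts gives (7). □

The next lemma uses a change of variables familiar from random matrix theory [10]. Call $a$ *admissible* if $|\alpha(a)|\le\alpha(\sigma)/2$ for all $\alpha\in\Phi$.

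**LEMMA 2.** *Let $a=(a_i(\sigma_i))_{i\le q}$, where each $a_i$ is a nonrandom $\frac12$-Lipschitz function. Then*

$$\Lambda(a)=\mathbf 1\{a\text{ admissible}\}\exp\Big(\langle\zeta,a\rangle-H(a)-2\sum_i(a_i'(\sigma_i))_+\Big)$$

*satisfies $\mathbb E\Lambda(a)\le2$.*

PROOF. Extend $f$ by the same formula to the set where all $\alpha(\sigma)>0$. Its integral there is $1$ if $\nu\ge1$, and $2$ if $\nu=0$. For admissible $a$, convexity of $\psi$ and the bound $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$ give

$$f(\sigma-a)\ge f(\sigma)\exp\big(\langle\zeta,a\rangle-H(a)\big).$$

The map $\sigma\mapsto\sigma-a$ is injective, and its Jacobian is $\prod_i(1-a_i')\ge\exp(-2\sum_i(a_i')_+)$. Multiply the two inequalities and integrate over the set where $a$ is admissible. □

### 5.1 Proof of Theorem 1

**Step 1: Reduction.** Since $\bar\xi\in K$, the projection inequality gives $\|\hat d-\bar\xi\|^2\le\langle\zeta,\hat d-\bar\xi\rangle$. The field $\bar\xi$ is Lipschitz because $\xi$ is bounded, and $\bar\xi_q=0$ at $\sigma_q=0$ by symmetry. So (7) gives

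$$\mathbb E\langle\zeta,\bar\xi\rangle=\mathbb E\operatorname{tr}\nabla^2\psi=\mathbb E\|\xi-\bar\xi\|^2.$$

Therefore

$$\mathbb E\|\hat d-\xi\|^2=\mathbb E\|\hat d-\bar\xi\|^2+\mathbb E\|\xi-\bar\xi\|^2\le\mathbb E\langle\zeta,\hat d\rangle. \tag{8}$$

The last expectation exists, because $\langle h,d\rangle\ge0$ on $K$ implies $\|\hat d\|\le\|\sigma\|$. It plays the role of the excess degrees of freedom of [19].

**Step 2: The spectrum near a jump of $\hat d$.** Steps 2 and 3 are deterministic. Define

$$\mu=\nu\delta_0+\sum_j(\delta_{\sigma_j}+\delta_{-\sigma_j}),\qquad G(z)=\int\frac{d\mu(\lambda)}{\lambda-z}.$$

Set $\sigma_0=\hat d_0=\infty$ and $\sigma_{q+1}=\hat d_{q+1}=0$. On each gap $(\sigma_{s+1},\sigma_s)$, the function $x+G(x)$ increases from $-\infty$ to $\infty$. The one exception is the last gap when $\nu=0$, where it starts from $0$. Hence

$$D(x)=\min\{\hat d_s,\max\{\hat d_{s+1},\,x+G(x)\}\},\qquad x\in(\sigma_{s+1},\sigma_s),$$

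extends to a continuous, nondecreasing, unbounded function on $[0,\infty)$. It has $D(0)=0$ and equals $\hat d_i$ near $\sigma_i$.

Call $x\in(\sigma_{s+1},\sigma_s)$ a *contact point*, with index $s(x)=s$, if $\hat d_s>\hat d_{s+1}$ and $D(x)=x+G(x)$. The measure $dD$ is carried by contact points. Every positive endpoint of a level set of $D$ is a contact point.

A large atom of $\mu$ at zero must be treated separately. Put $\nu'=\nu$ if $\nu>4q$, and $\nu'=0$ otherwise. The measure $\mu_0=\mu-\nu'\delta_0$ has mass at most $6q$. Define

$$G_0(z)=\int\frac{d\mu_0(\lambda)}{\lambda-z},\qquad Q(z)=\int\frac{d\mu_0(\lambda)}{|\lambda-z|^2},\qquad b(x)=x-\frac{\nu'}{\max(x,\sqrt{\nu'/3})},$$

with $b(x)=x$ if $\nu'=0$. The slope of $b$ lies in $[1,4]$.

**LEMMA 3.** *Let $x$ be a contact point with index $s$. If $R\ge1$ and $Q(x+\mathrm iR)\le1$, then:*

*(i) $|D(x)-b(x)-\operatorname{Re}G_0(x+\mathrm iR)|\le9R$;*

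*(ii) $\mu([x-\eta,x+\eta])\lesssim R\eta+1$ for $0<\eta\le R$;*

*(iii) $\alpha(\sigma)\gtrsim1/R$ for every $\alpha\in\Phi$ with $\alpha(\omega_s)\ne0$.*

PROOF. Let $\pi_t=\langle\hat d-y,\omega_t\rangle$. The optimality conditions for (5) say that $\pi_t\ge0$, with equality when $\hat d_t>\hat d_{t+1}$. Set $\pi(u)=\pi_t$ for $|u|\in(\sigma_{t+1},\sigma_t)$, so that $\pi$ vanishes near $x$. Extend $D$ as an odd function, put $c=D(x)$, and define

$$g_j(z)=\frac{2z}{\sigma_j^2-z^2},\quad \Gamma=\sum_jg_j^2,\quad B(z)=\int\frac{D(\lambda)-c}{\lambda-z}\,d\mu(\lambda),\quad T(z)=\int_{\mathbb R}\frac{\pi(u)\,du}{(u-z)^2}.$$

Note that $G=\sum_jg_j-\nu/z$. Let $\ell_i=(\sigma_i-z)^{-1}+(\sigma_i+z)^{-1}$. Summation by parts gives $\sum_i(\hat d_i-y_i)\ell_i=-T$. Direct calculation gives

$$\sum_i\hat d_i\ell_i=B+cG,\qquad \sum_i\sigma_i\ell_i=q+m+zG,$$

$$\sum_ih_i\ell_i=\frac\nu z\sum_jg_j-\sum_{i<j}g_ig_j=-\frac12\Big(G^2-\frac{\nu^2}{z^2}-\Gamma\Big).$$

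Put $F=z+G-c$ and $\Omega=\nu^2/z^2+2B+2T$. These identities combine to

$$F(z)^2=(z-c)^2-2(q+m)+\Gamma(z)+\Omega(z). \tag{9}$$

Because $D$ is nondecreasing and $\pi\ge0$, there are finite *positive* measures $\varrho_1,\varrho_2$ on $\mathbb R\setminus\{0\}$ such that

$$\Omega(x+\mathrm i\eta)=\sum_{j=1}^2\int k_j(\eta/u)\,d\varrho_j(u),\qquad k_j(t)=(1-\mathrm it)^{-j}. \tag{10}$$

Here $u$ is the displacement from $x$. The term $2B$ supplies $\varrho_1$, and the other two terms supply $\varrho_2$. The kernels satisfy $1-\operatorname{Re}k_j(t)\ge t^2/(1+t^2)$. For $0\le\theta\le1$, Taylor expansion gives

$$|k_j(\theta t)-1-\mathrm i\theta\operatorname{Im}k_j(t)|\lesssim\min(1,t^2)\lesssim1-\operatorname{Re}k_j(t). \tag{11}$$

Since $F(x)=0$, equation (9) gives $(x-c)^2+\Gamma(x)+\Omega(x)=4q+2\nu$. All terms are nonnegative, so $\nu^2/x^2\le4q+2\nu$. Thus

$$\nu'\le3x^2. \tag{12}$$

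Let $P(\eta)=F(x+\mathrm i\eta)^2-\Gamma(x+\mathrm i\eta)$. Subtracting (9) at $x$ from (9) at $x+\mathrm i\eta$ gives

$$P(\eta)=2\mathrm i\eta(x-c)-\eta^2-\Gamma(x)+\Omega(x+\mathrm i\eta)-\Omega(x). \tag{13}$$

Write $\rho(\eta)=\operatorname{Im}G(x+\mathrm i\eta)$. Then $\operatorname{Im}F(x+\mathrm i\eta)=\eta+\rho(\eta)$ and $|\Gamma(x+\mathrm i\eta)|\le2\rho(\eta)/\eta$. The hypothesis and (12) give $\rho(R)\le4R$. The real part of (13) at $\eta=R$ therefore yields

$$\big(\operatorname{Re}F(x+\mathrm iR)\big)^2+\Gamma(x)+\big[\Omega(x)-\operatorname{Re}\Omega(x+\mathrm iR)\big]\le36R^2. \tag{14}$$

Each of these three terms is nonnegative. The bound on the first proves (i), because (12) gives $b(x)=x-\nu'/x$ and $|\nu'/x-\nu'/(x+\mathrm iR)|\le3R$.

For $\eta\le R$, equations (10), (11), (13) and (14) give $|P(\eta)-\mathrm i(\eta/R)\operatorname{Im}P(R)|\lesssim R^2$. Also $|P(R)|\lesssim R^2$. Hence

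$$|P(\eta)|\lesssim R^2\qquad(0<\eta\le R). \tag{15}$$

It follows that $\rho(\eta)^2\le CR^2+2\rho(\eta)/\eta$, so $\rho(\eta)\lesssim R+1/\eta$. This proves (ii), since $\mu([x-\eta,x+\eta])\le2\eta\rho(\eta)$.

Part (iii) is vacuous for $s=0$. There are three other cases.

* *$1\le s<q$.* We have $|g_{s+1}(x)|\ge1/(x-\sigma_{s+1})$, so (14) gives $\sigma_s-\sigma_{s+1}\ge1/(6R)$. Every relevant $\alpha(\sigma)$ is at least this gap.
* *$s=q$ and $\nu\ge1$.* If $x\le R$, the term $\nu^2/z^2$ contributes at least $1/(2x^2)$ to the bracket in (14). In any event, $\sigma_q>x\ge1/(9R)$.
* *$s=q$ and $\nu=0$.* Only the forms $\sigma_i+\sigma_j$ matter, so we may assume $q\ge2$ and $\sigma_{q-1}\le1$. The derivation of (15) also applies with $x=c=0$: there $F(0)=0$, both $\mu$ and $\pi$ vanish near $0$, and the bound $Q(\mathrm iR)\le4$ changes only constants. With $\beta_j=2\eta/(\sigma_j^2+\eta^2)$ it gives
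$$2\beta_{q-1}\beta_q\le\Big(\eta+\sum_j\beta_j\Big)^2-\sum_j\beta_j^2\lesssim R^2.$$
At $\eta=\sigma_{q-1}$ we have $\beta_q\ge\beta_{q-1}=1/\sigma_{q-1}$, so $\sigma_{q-1}\gtrsim1/R$. □

**Step 3: The fit between jumps.**

**LEMMA 4.** *If $x>0$, $R\ge1$ and $Q(x+\mathrm iR)\le10^{-4}$, then*

$$\big|D(x)-\big(b(x)+\operatorname{Re}G_0(x+\mathrm iR)\big)_+\big|\le9R.$$

PROOF. Let $x+\ell$ be the right endpoint of the level set of $D$ containing $x$. It is a contact point. Put $z=x+\mathrm iR$ and $z'=x+\ell+\mathrm i(R+\ell/18)$. For real $\lambda$ we have $|\lambda-z|\le37|\lambda-z'|$. Hence $Q(z')\le1$ and $|G_0(z')-G_0(z)|\le\ell/2$. Lemma 3(i) gives

$$D(x)\ge b(x+\ell)+\operatorname{Re}G_0(z')-9R-\ell/2\ge b(x)+\operatorname{Re}G_0(z)-9R.$$

Together with $D\ge0$, this proves the lower bound. The upper bound is trivial if $D(x)=0$. Otherwise it follows in the same way from the left endpoint. □

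**Step 4: A nonrandom partition.** Put $\gamma_j=\mathbb E\sigma_j$ and $\Delta_j=\sigma_j-\gamma_j$. Gaussian concentration gives $\mathbb P(|\Delta_j|>t)\le2e^{-t^2/2}$. Define $\bar G_0$ and $\bar Q$ as $G_0$ and $Q$ with $\gamma$ in place of $\sigma$. With $\varepsilon=10^{-6}$, set

$$v(x)=\inf\{\eta>0:\bar Q(x+\mathrm i\eta)\le\varepsilon\},\qquad R(x)=\max\Big\{1,\ \sup_{x'}\big(v(x')-\tfrac12|x-x'|\big)\Big\}.$$

The function $v$ is borrowed from Biane's work on free convolution [2]. The function $R$ is $\frac12$-Lipschitz, is at most $C\sqrt q$, and equals $1$ outside a bounded set. Define

$$x_0=0,\qquad R_w=R(x_w),\qquad x_{w+1}=x_w+R_w,\qquad z_w=x_w+\mathrm iR_w .$$

Then $\bar Q(z_w)\le\varepsilon$ and $R_w/2\le R_{w+1}\le3R_w/2$.

**LEMMA 5.** $\sum_{w:R_w>1}R_w^2\lesssim q$.

PROOF. Let $\mathcal S$ be the finite union of the vertical segments $(x_w,z_w]$ with $R_w>1$. For each such $w$, choose $x'$ with $v(x')>R_w/2+|x_w-x'|/2$. Put $z'=x'+\mathrm iv(x')$, so that $\bar Q(z')=\varepsilon$. Every $z$ on the segment has $|z-z'|\le4v(x')$, and hence $\bar Q(z)\ge\varepsilon/25$. Thus

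$$\operatorname{Im}z\le(25/\varepsilon)\operatorname{Im}\bar G_0(z)\qquad(z\in\mathcal S).$$

Start planar Brownian motion at $\mathrm it$, and let $X$ be the first point where it hits $\mathcal S\cup\mathbb R$. The half-plane capacity is $\operatorname{hcap}(\mathcal S)=\lim_{t\to\infty}t\,\mathbb E\operatorname{Im}X$. The function $\operatorname{Im}\bar G_0$ is positive and harmonic in the upper half-plane, and $\operatorname{Im}\bar G_0(\mathrm it)\le6q/t$. Optional stopping gives $\operatorname{hcap}(\mathcal S)\le150q/\varepsilon$.

We now use [12, Theorem 1]. If $\mathcal S$ is bounded and relatively closed in the upper half-plane, with simply connected complement, then the union of the discs with center $z\in\mathcal S$ and radius $\operatorname{Im}z$ has area at most $C\operatorname{hcap}(\mathcal S)$. In our case this union contains the disjoint discs with centers $z_w$ and radii $R_w/4$. □

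To allow for fluctuations of $\sigma$, define the random scales

$$S_w^2=R_w^2+\frac1\varepsilon\sum_j\Delta_j^2\big(|\gamma_j-z_w|^{-2}+|\gamma_j+z_w|^{-2}\big),\qquad Y_w=S_w/R_w.$$

The weights on the $\Delta_j^2$ sum to at most one, so each fixed moment of $Y_w$ is bounded by an absolute constant.

Let $z=x+\mathrm iS_w$ with $|x-x_w|\le3S_w$. Then $|z-z_w|\le4S_w$, and

$$|\pm\gamma_j-z_w|\le(5+|\Delta_j|/S_w)\,|\pm\sigma_j-z|.$$

The same holds for the atom at zero, with $\Delta_j$ replaced by $0$. Summing, and then applying Cauchy–Schwarz, gives

$$Q(z)\le52\varepsilon<10^{-4},\qquad |G_0(z)-\bar G_0(z_w)|\le S_w. \tag{16}$$

Put $\theta_w=(b(x_w)+\operatorname{Re}\bar G_0(z_w))_+$. By Lemma 4,

$$|D(x)-\theta_w|\lesssim S_w\qquad(x\ge0,\ |x-x_w|\le3S_w). \tag{17}$$

Apply (17) at $x_{w+1}$ for both $w$ and $w+1$, and take expectations. This gives $|\theta_{w+1}-\theta_w|\lesssim R_w$. Also $\theta_0=0$, because $b(0)\le0$ and $\bar G_0(z_0)$ is imaginary. So the piecewise linear function $\theta$ with $\theta(x_w)=\theta_w$ is nonrandom and $C$-Lipschitz, and $\theta(0)=0$.

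**Step 5: Local decomposition.** For $w\ge1$, let $\phi_w$ be the hat function with support $[x_{w-1},x_{w+1}]$ and $\phi_w(x_w)=1$. For $w\ge0$, let $J_w$ be the ramp that rises linearly from $0$ to $1$ on $[x_w,x_{w+1}]$ and is constant on either side. Apply these functions coordinatewise. Comparing $D$ with its linear interpolant at the $x_w$ gives

$$\hat d=\theta(\sigma)+\sum_{w\ge1}\big(D(x_w)-\theta_w\big)\phi_w(\sigma)+\sum_{w\ge0}\int_{x_w}^{x_{w+1}}\big(\omega_{s(x)}-J_w(\sigma)\big)\,dD(x). \tag{18}$$

By (7), $\mathbb E\langle\zeta,\theta(\sigma)\rangle\lesssim q$.

Put $\Upsilon=1+\nu'/\max(1,\sigma_q)^2$. Each fixed moment of $\Upsilon$ is bounded by an absolute constant. To see this, rotate so that the last $\nu$ columns of $W$ are pure noise. For $\nu\ge q$, the least singular value of a $q\times\nu$ standard Gaussian matrix falls below $\sqrt\nu-\sqrt q-t$ with probability at most $e^{-t^2/2}$ [6]. Hence $\mathbb P(\sigma_q<\sqrt\nu/4)\le e^{-\nu/32}$ when $\nu>4q$.

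Fix $w$, drop it from $R_w,S_w,Y_w$, and set $x_{-1}=0$. Let $a$ be either $\pm\phi_w(\sigma)$, or $\omega_s-J_w(\sigma)$ where $s$ is the index of a contact point $x\in[x_w,x_{w+1}]$. We claim that

$$\frac{|\alpha(a)|}{\alpha(\sigma)}\lesssim S\quad(\alpha\in\Phi),\qquad H(a)\lesssim S^2\big(\Upsilon+Y^2+\log2S\big). \tag{19}$$

The hat and the ramp vanish at zero and have Lipschitz constant at most $\min(1,2/R)$. They therefore contribute at most $2/R$ to $|\alpha(a)|/\alpha(\sigma)$. By (16), Lemma 3 applies at the contact point with scale $S$. Its part (iii) proves the first bound in (19).

For the second bound, note that $|a_i|\le1$, and that $a_i=0$ unless $\sigma_i\in[x_{w-1},x_{w+1}]\subset[x_w-2S,x_w+S]$. By (16),

$$N:=\mu_0([x_w-3S,x_w+3S])\le10S^2.$$

Thus $\|a\|^2\le N$. For each $i$, either $|a_i|\le\min(1,\sigma_i)$, or $\sigma_i$ exceeds the contact point $x$. By (12), the $\nu'$ copies of the forms $a_i$ contribute at most $3\Upsilon N$ to $H(a)$.

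Every other form with $\alpha(a)\ne0$ can be assigned its own pair $(\sigma_i,\lambda)$. Here $a_i\ne0$, the point $\lambda$ is an atom of $\mu_0$ counted with multiplicity, and $\alpha(\sigma)=|\sigma_i-\lambda|$.

* If $\alpha(\sigma)\ge S$, then $|\lambda-x_w-\mathrm iS|\le4\alpha(\sigma)$. These forms contribute at most $64NQ(x_w+\mathrm iS)\lesssim S^2$.
* At most $N^2$ of the forms have $\alpha(\sigma)<S$. On them, the hat or ramp contributes at most $CN^2/R^2\lesssim S^2Y^2$.
* It remains to count the contribution of $\omega_s$ to these short forms. If $\alpha(\omega_s)\ne0$, then $\alpha(\sigma)$ is the distance between two atoms of $\mu$ on opposite sides of $x$. By Lemma 3(ii), at most $C(S\eta+1)^2$ such forms have $\alpha(\sigma)\le\eta$, for $\eta\le S$. By (iii), all have $\alpha(\sigma)\gtrsim1/S$. Summing over dyadic $\eta$ gives $CS^2\log2S$.

This proves (19).

**Step 6: Summation.** Let $\mathcal F_w$ consist of the fields $\omega_s-J_w(\sigma)$ for $0\le s\le q$ and, when $w\ge1$, the fields $\pm\phi_w(\sigma)$. Define

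$$X_w=\log\Big(1+\sum_{a\in\mathcal F_w}\sum_{j\ge1}2^{-j}\Lambda(2^{-j}a)\Big).$$

Lemma 2 gives $\mathbb Ee^{X_w}\le2q+7$, so $(\mathbb EX_w^4)^{1/4}\lesssim\log(2q)$.

For $a$ as in (19), there is $t=2^{-j}$ with $j\ge1$, comparable to $1/S_w$, such that $ta$ is admissible. The definition of $X_w$ gives

$$t\langle\zeta,a\rangle\le X_w+\log(1/t)+t^2H(a)+4tN/R_w .$$

Since $R_w\lesssim\sqrt q$, it follows that

$$\langle\zeta,a\rangle\lesssim S_w\big(X_w+\log(2q)+\Upsilon+Y_w^2\big).$$

By (17), both $|D(x_w)-\theta_w|$ and $D(x_{w+1})-D(x_w)$ are at most $CS_w$. The two terms with index $w$ in (18) vanish outside the event $E_w$ that some $\sigma_i$ lies in $[x_{w-1},x_{w+1}]$. Hölder's inequality now gives

$$\mathbb E\langle\zeta,\hat d\rangle\lesssim q+\log(2q)\sum_wR_w^2\,\mathbb P(E_w)^{1/2}.$$

By Lemma 5, the indices with $R_w>1$ contribute at most $Cq$ to the sum. Those with $R_w=1$ contribute at most

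$$\sum_i\sum_w\mathbb P(|\sigma_i-x_w|\le2)^{1/2}\lesssim q,$$

because the $x_w$ are at least one unit apart and each $\Delta_i$ has Gaussian tails. With (3) and (8), this completes the proof.

### 5.2 Proof of Theorem 2

By sufficiency and convexity, it is enough to consider nonrandomized estimators of $M$ based on $W$. Averaging such an estimator over left and right orthogonal transformations makes it equivariant and does not increase its maximum risk on $\mathcal O(\Theta^0)$.

An equivariant estimator has the form $\sum_id_iu_iv_i^T$. Indeed, it must be unchanged when a pair $(u_i,v_i)$ changes sign and when the orthogonal complement of the $v_i$ is reflected. By (3), its loss is at least $L^*$. Theorem 1 then gives the upper bound.

For the lower bound, take $M=tB$, where $B$ is a standard Gaussian matrix independent of the noise $N=W-M$. Every estimator has average risk at least the Bayes risk $qm\,t^2/(1+t^2)$.

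Let $d^0$ be the vector of singular values of $M$. The estimator $\Theta(d^0)$ has constant risk on $\mathcal O(\Theta^0)$, so this risk bounds $\mathcal M(\Theta^0)$ from above. By (3),

$$L(\Theta(d^0))=\|N\|_F^2-\|\sigma-\xi\|^2+\|d^0-\xi\|^2.$$

This loss is at most $4\|N\|_F^2$, by the triangle inequality and $\|\sigma-d^0\|\le\|N\|_F$.

Fix $B$ and $N$ and let $t\to\infty$. By first-order perturbation of simple singular values, both $\sigma_i-\xi_i$ and $\sigma_i-d_i^0$ converge to $u_i(B)^TNv_i(B)$. Each such limit is standard normal. By dominated convergence, the average loss tends to $qm-q$. Subtracting this from the limiting Bayes risk $qm$ completes the proof.

### 5.3 Proof of Theorem 3

Put $\lambda_i=\sigma_i^2$, $\chi_i=\lambda_i-2-2\sigma_ih_i$ and $\kappa=\sqrt{qm}$. By (6), $s=\hat s$ maximizes $\sum_{i\le s}\chi_i$. We first prove the deterministic bound

$$\frac{\sigma_j}{\sigma_i-\sigma_j}\lesssim\frac{\kappa}{j-i}\qquad(i\le s<j). \tag{20}$$

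We may assume $0<s<q$. For this proof, redefine

$$g(z)=\sum_i\frac z{\lambda_i-z},\quad \Gamma(z)=\sum_i\frac{z^2}{(\lambda_i-z)^2},\quad \Omega(z)=\sum_i\frac{\chi_i}{\lambda_i-z},\quad \beta(z)=\frac{z-2\nu-2}4 .$$

Summation by parts gives $\Omega(z)=\int\pi(u)(u-z)^{-2}du$, where

$$\pi(u)=\sum_{i\le s,\ \lambda_i<u}\chi_i-\sum_{i>s,\ \lambda_i>u}\chi_i .$$

This function vanishes on $(\lambda_{s+1},\lambda_s)$ and is nonnegative by the optimality of $s$. Pairing terms in (4) gives $z\sum_i\sigma_ih_i/(\lambda_i-z)=\nu g-g^2+\Gamma$. Hence

$$2(g+\beta)^2=2\beta^2-qz+2\Gamma+z\Omega. \tag{21}$$

By the intermediate value theorem, $g+\beta$ has a zero $x\in(\lambda_{s+1},\lambda_s)$. At this point,

$$2\beta(x)^2+2\Gamma(x)+x\Omega(x)=qx.$$

All three terms are nonnegative. The first gives $(x-2\nu-2)^2\le8qx$, so $x\le32m$.

For $z=x+\mathrm i\eta$ with $0<\eta\le x$, we have $|\Gamma(z)|\le2\Gamma(x)$ and $|z\Omega(z)|\le2x\Omega(x)$. Thus (21) yields

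$$\sum_i\frac{\lambda_i\eta}{|\lambda_i-z|^2}=\operatorname{Im}g(z)\le|g(z)+\beta(z)|\lesssim\kappa+\eta .$$

For $\eta\le\min(x/2,\kappa)$, it follows that

$$\#\{i:|\lambda_i-x|\le\eta\}\lesssim\kappa\eta/x.$$

For larger $\eta$ the same bound is trivial, since $\kappa\eta/x\ge q/32$. Taking $\eta=\lambda_i-\lambda_j$ gives $\lambda_i-\lambda_j\gtrsim(j-i)\lambda_j/\kappa$. Now (20) follows from $\sigma_j/(\sigma_i-\sigma_j)\le1+2\lambda_j/(\lambda_i-\lambda_j)$.

Define fields $a^{(s)}$ by $a_i^{(s)}=-\sigma_i\mathbf 1\{i>s\}$. Since $\mathrm{df}\ge0$ and $\mathrm{df}(q)=qm$, comparison with $s=q$ in (6) gives $\|a^{(\hat s)}\|^2\le2qm$. There are at most $qm$ forms in $\Phi$. All of them satisfy $|\alpha(a^{(\hat s)})|\le\alpha(\sigma)$, apart from those covered by (20). Therefore

$$H(a^{(\hat s)})\lesssim qm+\sum_{i\le\hat s<j}\frac{\kappa^2}{(j-i)^2}\lesssim\kappa^2\log(2q).$$

Moreover, $ta^{(\hat s)}$ is admissible for $t=1/(C\kappa)$ with $C$ large enough. Lemma 2 and Jensen's inequality give

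$$\mathbb E\langle\zeta,a^{(\hat s)}\rangle\le\frac1t\,\mathbb E\log\sum_{s=0}^q\Lambda(ta^{(s)})+t\,\mathbb EH(a^{(\hat s)})\lesssim\kappa\log(2q). \tag{22}$$

Finally, (3) and $\bar\xi=\sigma-h-\zeta$ imply

$$\mathbb E[L(\hat\Theta^s)\mid\sigma]=\|M\|_F^2-\sum_{i\le s}\chi_i+2\sum_{i\le s}(\sigma_i\zeta_i-1).$$

By (7), $\mathbb E\sigma_i\zeta_i=1$. For every fixed $s$, the optimality of $\hat s$ therefore gives

$$\mathbb EL(\hat\Theta^{\hat s})-\mathbb EL(\hat\Theta^s)\le2\,\mathbb E\sum_{i\le\hat s}\sigma_i\zeta_i=2q+2\,\mathbb E\langle\zeta,a^{(\hat s)}\rangle .$$

Together with (22), this completes the proof.

## 6. CONCLUSION

In Gaussian multi-response regression, the worst-case prediction cost of not knowing the signal's singular values lies between $q$ and $Cq\log(2q)$. Minimizing GDF under an order constraint attains the upper bound, and GDF also selects the rank with a sharp oracle inequality. It remains open whether some estimator removes the logarithm, and whether the same bounds hold for non-Gaussian errors.
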